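# Identifiability of input-output hidden Markov models with singular transition matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hidden Markov models with $K$ states whose transition matrices and emission laws vary with time and with an observed signal. David, Bellot, Le Corff and Lehéricy proved that such a model is identifiable if all its transition matrices are invertible and its emission laws are linearly independent. We replace both requirements by inequalities that allow the transitions and the emissions to be degenerate at the same time. In particular, if the emission laws are distinct and span a space of dimension $d$, it suffices that any $q$ rows and any $q$ columns of the transition matrices be independent, where $2q+d\geqslant 2K+2$. For emission laws in general position and $K\geqslant 6d^2$, the weaker condition $q+d\geqslant K+2$ suffices. Both thresholds are exact: below them, there are stationary models with positive transitions that the law of the whole observed process does not determine.

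**Keywords:** Hidden Markov Model, External signals, Identifiability, Singular transition matrix, Tensor decomposition

## 1 Introduction

In a hidden Markov model (HMM), an unobserved Markov chain $(X_t)_{t\in\mathbb Z}$ selects at each time the law of an observation $Y_t$. The input-output HMMs of [Bengio and Frasconi, 1994] also let an observed signal $(W_t)_{t\in\mathbb Z}$ act on the transitions and the emissions. The model is identifiable if the law of the observed variables determines its parameters up to the labels of the hidden states.

For homogeneous HMMs, [Allman et al., 2009] derived generic identifiability from the theorem of [Kruskal, 1977]. Three consecutive observations suffice when the transition matrix is invertible and the emission laws are linearly independent [Hsu et al., 2012, Gassiat et al., 2016]. Under the same two conditions, [Touron, 2019] treated seasonal models and [David et al., 2024, Theorem 1] treated models with external signals. The latter result is our starting point. In the homogeneous case, [Alexandrovich et al., 2016] showed that distinct emission laws suffice, provided that the transition matrix is invertible and ergodic.

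Less is known when the transition matrix is singular. An example of [Alexandrovich et al., 2016] shows that a matrix of rank $K-1$ with two equal rows can destroy identifiability. The low-rank results of [Huang et al., 2016] concern generic homogeneous models. For controlled models, [Shaw et al., 2026] allow some singular transition matrices, but they recover the states from the invertible ones, and they assume that the forward and backward matrices of the model have full rank. A criterion without invertibility is stated in [Tune et al., 2013]. It holds whenever the emission laws are linearly independent, even for independent hidden states, so it does not imply identifiability in the present sense.

We prove three results.

- Theorem 1 gives identifiability under rank inequalities on the one-step parameters. It contains the theorem of [David et al., 2024], and it applies when no transition matrix is invertible and no family of emission laws is linearly independent. With independent emission laws and a signal that varies the transitions enough, matrices of rank two suffice for any $K$.
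- Theorem 2 shows that, when the states are numerous, emission laws in general position tolerate twice as large a rank defect in the transitions. No genericity is required of the transitions.
- Theorem 3 shows that the resulting thresholds cannot be improved.

Splitting the observations into past, present and future goes back to [Allman et al., 2009], and inputs were included in such views by [Azizzadenesheli et al., 2016]. The idea that each additional observation gains a dimension is due to [Alexandrovich et al., 2016]. A singular transition loses dimensions, so we need a larger gain. We obtain it from a Kneser-type inequality for products of subspaces (compare [Mirandola and Zémor, 2015]), which we deduce from the splitting theorem of [Lovitz and Petrov, 2023]. Theorem 2 also uses a Koszul flattening, as in [Oeding and Ottaviani, 2013, Kothari et al., 2024], and an argument adapted from the vanishing theorem of [Green, 1984]. The uniqueness criteria of [Koiran, 2024, Kothari et al., 2024] involve the factors of a tensor jointly. Ours puts a separate condition on each factor, which is what permits arbitrary transitions.

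Theorems 1, 2 and 3 are the subjects of Sections 2, 3 and 4. Section 5 discusses their limits, and Appendix A contains the proofs of the intermediate results.

**Notations.** Let $\mathsf X$ be a finite set. An element of $\mathbb R^{\mathsf X}$ is read as a row when it multiplies a matrix on the left, and as a column when it multiplies on the right. We write $\mathbf 1$ for the vector of ones and $\mathbb R^S$ for the vectors supported in $S\subset\mathsf X$. For subspaces $U,V\subset\mathbb R^{\mathsf X}$, the span of the entrywise products of their elements is $U\odot V$. The Kruskal rank of a finite family of vectors is the largest $k$, not exceeding its size, such that any $k$ members are linearly independent. Test functions $f$ are bounded and measurable, and $\nu(f)=\int f\,d\nu$. A sum of $K$ nonzero product tensors is a *unique decomposition* if any sum of at most $K$ product tensors with the same value has the same terms, up to order.

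## 2 Identifiability with singular transition matrices

The signals take values in a metric space $\mathsf W$, the observations in a measurable space $(\mathsf Y,\mathcal Y)$, and the hidden states in a set $\mathsf X$ with $K\geqslant2$ elements. Let $\mathbb P$ be the law of $(W_t,X_t,Y_t)_{t\in\mathbb Z}$. We call $v=(t,w)\in\mathbb Z\times\mathsf W$ a *site*, and we write $v\to v'$ if $v'=(t+1,w')$ for some $w'\in\mathsf W$. Fix a window length $n\geqslant3$.

**H1** There are probability vectors $\pi_v$, transition matrices $Q_{v,v'}$ for $v\to v'$, and probability measures $\nu_{v,x}$ on $\mathsf Y$ with the following property. For all $t$, $w_{1:n}$, $x_{1:n}$ and $A\in\mathcal Y^{\otimes n}$, writing $v_i=(t+i,w_i)$,

$$
\begin{aligned}
&\lim_{\varepsilon\to0}\mathbb P\big(X_{t+1:t+n}=x_{1:n},\ Y_{t+1:t+n}\in A\mid W_{t+1:t+n}\in B(w_{1:n},\varepsilon)\big)\\
&\qquad=\pi_{v_1}(x_1)\prod_{i=1}^{n-1}Q_{v_i,v_{i+1}}(x_i,x_{i+1})\ \Big(\bigotimes_{i=1}^n\nu_{v_i,x_i}\Big)(A),
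\end{aligned}
$$

and the conditioning events have positive probability.

**H2** Every $\pi_v$ has positive entries.

For $n=3$, these are Assumptions H2 and H4 of [David et al., 2024]. For larger $n$, H1 asks for the same factorization on longer windows.

For $S\subset\mathsf X$, let $r_v(S)$ be the dimension of the span of $(\nu_{v,x})_{x\in S}$. Let $k_v$ be the Kruskal rank of $(\nu_{v,x})_{x\in\mathsf X}$, and set

$$d=\min_v r_v(\mathsf X).$$

For $u\to v\to v'$, we count the linear relations among incoming columns and among outgoing rows:

$$
\delta^-_{u,v}(S)=\dim\{g\in\mathbb R^S:Q_{u,v}g=0\},\qquad
\delta^+_{v,v'}(S)=\dim\{g\in\mathbb R^S:gQ_{v,v'}=0\}.
$$

We also count the relations that hold for every value of the neighbouring signal:

$$
\begin{aligned}
\delta^-_v(S)&=\dim\{g\in\mathbb R^S:Q_{u,v}g=0\text{ for all }u\to v\},\\
\delta^+_v(S)&=\dim\{g\in\mathbb R^S:gQ_{v,v'}=0\text{ for all }v\to v'\}.
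\end{aligned}
$$

**H3** For every site $v$ and every $S$ with $|S|\geqslant2$,

$$\delta^-_v(S)+\delta^+_v(S)\leqslant r_v(S)-2.$$

**H4** For every site $v$ and every $S$ with $r_v(S)<|S|$, there are sites $u\to v\to v'$ such that

$$\max\{\delta^-_{u,v}(S),\delta^+_{v,v'}(S)\}<(1-1/k_v)\,r_v(S).$$

Applied to pairs, H3 shows that the emission laws at a site are distinct, so that $k_v\geqslant2$. It also shows that $\delta_v^\pm(S)=0$ for $|S|\leqslant 2$. Assumption H4 is void when the emission laws are linearly independent.

**Theorem 1.** *Let $(\mathsf X,\mathbb P)$ satisfy H1–H4 with $n\geqslant2(K-d)+3$. Let $(\widetilde{\mathsf X},\widetilde{\mathbb P})$ satisfy H1, with $|\widetilde{\mathsf X}|\leqslant K$. Suppose that $(W_{t+1:t+n},Y_{t+1:t+n})$ has the same law under $\mathbb P$ and $\widetilde{\mathbb P}$ for every $t$. Then $|\widetilde{\mathsf X}|=K$, and there are bijections $\sigma_v:\mathsf X\to\widetilde{\mathsf X}$ such that, for all $v\to v'$ and $x,x'\in\mathsf X$,*

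$$
\pi_v(x)=\widetilde\pi_v(\sigma_v(x)),\qquad
Q_{v,v'}(x,x')=\widetilde Q_{v,v'}(\sigma_v(x),\sigma_{v'}(x')),\qquad
\nu_{v,x}=\widetilde\nu_{v,\sigma_v(x)}.
$$

Under the assumptions of [David et al., 2024, Theorem 1], all the numbers $\delta^\pm$ vanish, $r_v(S)=|S|$ and $d=K$. Their theorem is therefore a special case, with the same window $n=3$.

*Proof.* Write $D_v(f)=\mathrm{diag}(\nu_{v,x}(f))_{x\in\mathsf X}$, and mark the objects of the second model with a tilde. By H1, for every path $v_1\to\dots\to v_j$ with $j\leqslant n$ and all test functions, the number

$$
\pi_{v_1}D_{v_1}(f_1)Q_{v_1,v_2}D_{v_2}(f_2)\cdots Q_{v_{j-1},v_j}D_{v_j}(f_j)\mathbf 1 \tag{1}
$$

is the same in both models. For $j<n$, this follows by extending the path with test functions equal to $1$.

We first arrange these numbers into a tensor at each site $v$. A *future word* $\beta$ of length $j$ is a path $v\to v_1\to\dots\to v_j$ with test functions $f_1,\dots,f_j$. A *past word* $\alpha$ of length $j$ is a path $u_j\to\dots\to u_1\to v$ with test functions $f_j,\dots,f_1$. Define

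$$
\begin{aligned}
a_v(\alpha)&=\pi_{u_j}D_{u_j}(f_j)Q_{u_j,u_{j-1}}\cdots D_{u_1}(f_1)Q_{u_1,v},\\
b_v(\beta)&=Q_{v,v_1}D_{v_1}(f_1)\cdots Q_{v_{j-1},v_j}D_{v_j}(f_j)\mathbf 1.
\end{aligned}
$$

For $j=0$, these vectors are $\pi_v$ and $\mathbf 1$. Let $\mathcal P_v^j$ and $\mathcal F_v^j$ be their respective spans over all words of length $j$. Let $E_v$ be the space of all vectors $(\nu_{v,x}(f))_{x\in\mathsf X}$. It contains $\mathbf 1$ and has dimension $r_v(\mathsf X)$. By construction,

$$
\mathcal P_v^{j+1}=\sum_{u:\,u\to v}(E_u\odot\mathcal P_u^j)\,Q_{u,v},\qquad
\mathcal F_v^{j+1}=\sum_{v':\,v\to v'}Q_{v,v'}\,(E_{v'}\odot\mathcal F_{v'}^j). \tag{2}
$$

The following result, proved in Appendix A.1, shows that the emissions gain more dimensions than the transitions lose.

**Proposition 1.1.** *Under H2–H4, every site $v$ satisfies*

$$E_v\odot\mathcal P_v^{K-d}=E_v\odot\mathcal F_v^{K-d}=\mathbb R^{\mathsf X}.$$

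*This remains true if H3 is replaced by the condition that $\delta_v^-(\{x\})=0$ for all $v$ and $x$.*

Set $m=K-d+1$. Let $a_{v,x}$ and $b_{v,x}$ be the functions that send a word of length $m$ to the $x$-th entry of $a_v(\alpha)$ and of $b_v(\beta)$. Since $2m+1\leqslant n$, the equality of the numbers (1) gives

$$
\sum_{x\in\mathsf X}a_{v,x}\otimes\nu_{v,x}\otimes b_{v,x}
=\sum_{y\in\widetilde{\mathsf X}}\widetilde a_{v,y}\otimes\widetilde\nu_{v,y}\otimes\widetilde b_{v,y}. \tag{3}
$$

We next show that the left side is a unique decomposition. By (2) and Proposition 1.1, $\mathcal P_v^m$ is the sum of the row spaces of the matrices $Q_{u,v}$, and $\mathcal F_v^m$ is the sum of the column spaces of the matrices $Q_{v,v'}$. Hence, for $g\in\mathbb R^{\mathsf X}$,

$$
\begin{aligned}
\textstyle\sum_xg(x)a_{v,x}=0&\iff Q_{u,v}g=0\text{ for all }u\to v,\\
\textstyle\sum_xg(x)b_{v,x}=0&\iff gQ_{v,v'}=0\text{ for all }v\to v'.
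\end{aligned} \tag{4}
$$

On a subset $S$, the three families of factors thus have ranks $|S|-\delta_v^-(S)$, $r_v(S)$ and $|S|-\delta_v^+(S)$. By H3, no factor is zero, and these ranks add up to at least $2|S|+2$ when $|S|\geqslant2$. The Lovitz–Petrov criterion, recalled as Lemma A.1(ii), gives uniqueness. Therefore $|\widetilde{\mathsf X}|=K$, and a bijection $\sigma_v$ matches the terms of (3). Relabel the second model at each site so that every $\sigma_v$ is the identity.

It remains to recover the parameters. Evaluating two matched terms at $f=1$ and at a future word whose test functions all equal $1$ gives $a_{v,x}=\widetilde a_{v,x}$. This factor is nonzero, so $\nu_{v,x}\otimes b_{v,x}=\widetilde\nu_{v,x}\otimes\widetilde b_{v,x}$. The same two evaluations, made separately, give $b_{v,x}=\widetilde b_{v,x}$ and $\nu_{v,x}=\widetilde\nu_{v,x}$. Padding with test functions equal to $1$, we get $b_v(\beta)=\widetilde b_v(\beta)$ for all words of length at most $m$.

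Consequently, for $v\to v'$, every $f$, and every future word $\beta$ of length $m-1$ at $v'$,

$$(Q_{v,v'}-\widetilde Q_{v,v'})\,D_{v'}(f)b_{v'}(\beta)=0,\qquad(\pi_{v'}-\widetilde\pi_{v'})\,D_{v'}(f)b_{v'}(\beta)=0,$$

where the second identity uses (1). The vectors $D_{v'}(f)b_{v'}(\beta)$ span $\mathbb R^{\mathsf X}$ by Proposition 1.1. Hence $Q_{v,v'}=\widetilde Q_{v,v'}$ and $\pi_{v'}=\widetilde\pi_{v'}$. □

Since H3 pools all values of the signal, each individual matrix may have very low rank. For instance, let the $W_t$ be independent and uniform on $\mathsf W=\mathsf X$. Put $g_w(x)=\mathbb 1_{\{x=w\}}-1/K$ and

$$Q_{(t,w),(t+1,w')}(x,x')=1/K+g_{w'}(x)\,g_w(x').$$

These matrices are positive, doubly stochastic and of rank two, and we take every $\pi_v$ uniform. The vectors $\mathbf 1$ and $g_w$, $w\in\mathsf W$, span $\mathbb R^{\mathsf X}$, so $\delta_v^\pm(\mathsf X)=0$. With linearly independent emission laws, three consecutive observations identify this model for every $K$.

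A simpler form of Theorem 1 measures the transitions by a single integer $q\in\{1,\dots,K\}$.

**H5($q$)** For every site $v$, there are sites $u\to v\to v'$ such that any $q$ columns of $Q_{u,v}$ are linearly independent, and so are any $q$ rows of $Q_{v,v'}$.

**Corollary 1.2.** *Theorem 1 remains true if H3 and H4 are replaced by the following conditions: the emission laws at each site are distinct, and H5($q$) holds with*

$$2q+d\geqslant2K+2.$$

*Proof.* Take $u$ and $v'$ as in H5($q$), and let $|S|\geqslant2$. The four numbers $\delta^-_{u,v}(S)$, $\delta^+_{v,v'}(S)$ and $\delta_v^\pm(S)$ are at most $s=\max(|S|-q,0)$. If $s=0$, then $r_v(S)\geqslant2$ because the emission laws are distinct. If $s>0$, then

$$r_v(S)\geqslant d-(K-|S|)\geqslant K+|S|-2q+2\geqslant2s+2.$$

In both cases $r_v(S)\geqslant 2s+2$. Since $k_v\geqslant2$, this gives H3 and H4. □

For $q=K$, the corollary extends the identifiability result of [Alexandrovich et al., 2016] to models with external signals. For $d=K$, it shows that three observations suffice as soon as $q\geqslant K/2+1$.

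## 3 Emission laws in general position

Corollary 1.2 allows a defect $K-q$ of at most $(d-2)/2$. This bound doubles under an explicit condition on the emission laws alone.

**H6** We have $d\geqslant2$, and $r_v(\mathsf X)=k_v=d$ at every site $v$. Moreover, each family $(\nu_{v,x}^{\otimes3})_{x\in\mathsf X}$ has Kruskal rank at least $2d(d-2)+2$.

If $\mathsf Y$ has $d\geqslant 2$ elements and $K\geqslant6d^2$, then Lebesgue-almost every family of $K$ laws has these properties. Indeed, probability vectors span $\mathbb R^d$. Their third tensor powers span the symmetric tensors, because a cubic form that vanishes on the simplex is zero. That space has dimension $\binom{d+2}{3}\geqslant2d(d-2)+2$. Each required independence therefore fails only on the zero set of a nonzero polynomial.

**Theorem 2.** *Let $K\geqslant6d^2$. Theorem 1 remains true if H3 and H4 are replaced by H6 and H5($q$) with*

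$$q+d\geqslant K+2.$$

For $d\geqslant3$, these assumptions no longer imply the Lovitz–Petrov criterion. We use instead the following result, proved in Appendix A.2.

**Proposition 2.1.** *Let $d\geqslant2$ and $|\mathsf X|=K\geqslant6d^2$. Consider families $(a_x)$, $(b_x)$ and $(c_x)$ in real vector spaces, indexed by $\mathsf X$, such that:*

- *$(a_x)$ and $(b_x)$ have Kruskal rank at least $K-d+2$;*
- *$(c_x)$ has rank $d$ and Kruskal rank $d$;*
- *$(c_x^{\otimes3})$ has Kruskal rank at least $2d(d-2)+2$.*

*Then $\sum_xa_x\otimes c_x\otimes b_x$ is a unique decomposition.*

*Proof of Theorem 2.* If $r_v(S)<|S|$, then $r_v(S)=k_v=d$. The sites given by H5($q$) then satisfy

$$\max\{\delta^-_{u,v}(S),\delta^+_{v,v'}(S)\}\leqslant K-q\leqslant d-2<(1-1/k_v)\,r_v(S).$$

Thus H4 holds. Also $\delta_v^-(\{x\})=0$ for all $x$, so Proposition 1.1 and (4) are available. By (4), the families $(a_{v,x})_x$ and $(b_{v,x})_x$ have Kruskal rank at least $q$. Proposition 2.1 shows that the left side of (3) is a unique decomposition. The parameters are then recovered exactly as in the proof of Theorem 1. □

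## 4 Optimality of the assumptions

In this section, a *positive model* is a stationary homogeneous HMM $(\pi,Q,\nu)$ with $K$ states, distinct emission laws and positive transition probabilities. With a constant signal, it satisfies H2, and H1 for every $n$. We call it *ambiguous* if some stationary homogeneous HMM with at most $K$ states gives the same law to $(Y_t)_{t\in\mathbb Z}$ without being a relabelling of it. The conclusion of Theorem 1 then fails for every window length, because distinct emission laws would force all the $\sigma_v$ to coincide.

**Theorem 3.**

(a) *Let $2\leqslant d\leqslant K$ and $q\geqslant1$ satisfy $2q+d\leqslant2K+1$. There is an ambiguous positive model that satisfies H5($q$) and whose emission laws span a space of dimension $d$.*

(b) *Let $q\geqslant1$ satisfy $2q\leqslant K+1$. Any $K$ distinct laws are the emission laws of an ambiguous positive model that satisfies H5($q$).*

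(c) *Any $K$ laws with rank and Kruskal rank equal to $d\geqslant2$ are the emission laws of an ambiguous positive model that satisfies H5($K-d+1$).*

(d) *There is an ambiguous positive model that satisfies H3, and satisfies H4 with $\leqslant$ in place of $<$.*

By (a), the threshold of Corollary 1.2 is exact for all $K$ and $d$. By (b), the threshold $q\geqslant K/2+1$ is exact for each linearly independent family of emission laws. By (c), the threshold of Theorem 2 is exact for each family to which that theorem applies. By (d), H4 cannot be omitted.

*Proof.* Parts (a) and (b) share a construction. Let $\pi$ be a positive probability vector. Let $\varphi_0=\psi_0=1$, and let $\varphi_i,\psi_i$, $1\leqslant i<q$, be functions with mean zero under $\pi$. For small $\varepsilon>0$,

$$Q(x,x')=\pi(x')\Big(1+\varepsilon\sum_{i=1}^{q-1}\psi_i(x)\varphi_i(x')\Big) \tag{5}$$

is a positive transition matrix with invariant law $\pi$. It satisfies H5($q$) provided that no nontrivial combination of $\varphi_0,\dots,\varphi_{q-1}$, and none of $\psi_0,\dots,\psi_{q-1}$, vanishes at $q$ states. Put $\Lambda=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon)$ and

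$$G(f)_{ij}=\sum_x\pi(x)\varphi_i(x)\nu_x(f)\psi_j(x),\qquad0\leqslant i,j<q.$$

Then $\mathbb E[f_1(Y_1)\cdots f_s(Y_s)]=(G(f_1)\Lambda G(f_2)\cdots\Lambda G(f_s))_{00}$. Two models of the form (5) with the same $G$ and the same $\varepsilon$ therefore have the same observed law.

(a) We use moment matching, as in the classical examples for binomial mixtures [Teicher, 1963]; see [Derksen, 2013] for the sharpness of Kruskal's theorem. Give mass $2^{2-2K}\binom{2K-1}{j}$ to the point $(j+1)/(2K+1)$, for $0\leqslant j<2K$. The even indices define a probability measure $\pi$ on a set $\mathsf X$ of $K$ points, and the odd indices define $\widetilde\pi$ on a disjoint set $\widetilde{\mathsf X}$. A finite difference of order $2K-1$ annihilates polynomials of degree at most $2K-2$, so $\pi$ and $\widetilde\pi$ agree on these polynomials.

In both models, let state $z$ emit the binomial law with parameters $(d-1,z)$, and use (5) with $\varphi_i(z)=\psi_i(z)=z^i-\sum_x\pi(x)x^i$ for $i\geqslant 1$. The functions $z\mapsto\nu_z(f)$ are the polynomials of degree less than $d$, so the emission laws span a space of dimension $d$. A nonzero polynomial of degree less than $q$ has fewer than $q$ roots, which gives H5($q$). The entries of $G(f)$ are integrals of polynomials of degree at most $2q+d-3\leqslant2K-2$, so $G=\widetilde G$. The two models have no emission law in common.

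(b) Let $p=2q-1\leqslant K$, $\widetilde{\mathsf X}=\{1,\dots,p\}$ and $\mathsf X=\{p+1,\dots,p+K\}$. Take $\pi$ uniform on $\mathsf X$. For $1\leqslant i<q$, obtain $\varphi_i$ and $\psi_i$ by subtracting their $\pi$-means from

$$z\mapsto\frac1{z-2i+1/2}\qquad\text{and}\qquad z\mapsto\frac1{z-2i-1/2}.$$

A nontrivial combination of the $\varphi_i$, or of the $\psi_i$, has a nonzero numerator of degree less than $q$. Hence H5($q$) holds.

Let $h(z)=\prod_{j=1}^{p-1}(z-j-1/2)$. Each $h\varphi_i\psi_j$ is a polynomial of degree less than $p$. Lagrange interpolation gives, for $x\in\mathsf X$,

$$
\varphi_i(x)\psi_j(x)=\sum_{y=1}^p\kappa_y(x)\varphi_i(y)\psi_j(y),\qquad
\kappa_y(x)=\frac{h(y)}{h(x)}\prod_{y'\in\widetilde{\mathsf X}\setminus\{y\}}\frac{x-y'}{y-y'}. \tag{6}
$$

Both $h(y)$ and $\prod_{y'\neq y}(y-y')$ have sign $(-1)^{p-y}$, so $\kappa_y(x)>0$. Taking $i=j=0$ gives $\sum_y\kappa_y(x)=1$. Define

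$$\widetilde\pi(y)=\sum_x\pi(x)\kappa_y(x),\qquad\widetilde\nu_y=\frac1{\widetilde\pi(y)}\sum_x\pi(x)\kappa_y(x)\nu_x.$$

By (6), the functions $\varphi_i,\psi_i$, $i\geqslant1$, have mean zero under $\widetilde\pi$, and the model (5) built on $\widetilde{\mathsf X}$ satisfies $\widetilde G=G$. If $x\mapsto\nu_x(f)$ is not constant, then $\max_y\widetilde\nu_y(f)<\max_x\nu_x(f)$. The second model is therefore not a relabelling of the first.

(c) Let $E$ be the space of vectors $(\nu_x(f))_x$. Choose a positive probability vector $\pi$ such that $\bar\nu=\sum_x\pi(x)\nu_x$ is not in the span of any $d-1$ emission laws. This excludes only finitely many proper affine subspaces of the simplex. Let $P$ be the projection with kernel $E$ that is orthogonal in $L^2(\pi)$. For small $\varepsilon>0$, $Q=\mathbf 1\pi+\varepsilon P$ is a positive transition matrix, reversible with respect to $\pi$.

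The kernel of $Q$ consists of the vectors $(\nu_x(f))_x$ with $\bar\nu(f)=0$. If such a vector has $d-1$ zero entries, then $f$ annihilates a basis of the span of the emission laws, and the vector is zero. Thus any $K-d+1$ columns of $Q$ are independent, and the same holds for rows by reversibility. Finally, $Qg=(\pi g)\mathbf 1$ for $g\in E$. By (1), the observations are independent with law $\bar\nu$, as in a model with one state.

(d) Take $K=8$. Let $\nu_1,\nu_3,\nu_4,\nu_6,\nu_7,\nu_8$ be linearly independent, and put $\nu_2=(\nu_1+\nu_3)/2$ and $\nu_5=(\nu_4+\nu_6)/2$. The Kruskal rank is $2$, and the space $E$ has dimension $6$. Let $U$ be the four-dimensional space of vectors that are constant on $\{1,2,3\}$ and on $\{4,5,6\}$. Then $E\odot U=E$. Consider the planes

$$
\begin{aligned}
N^+&=\mathrm{span}\{(1,1,-2,1,1,-2,0,0),\ (0,2,-2,3,5,-8,0,0)\}\subset U^\perp,\\
N^-&=\mathrm{span}\{(1,1,1,-1,-1,-1,1,-1),\ (1,2,3,1,2,3,0,-12)\}\subset E\cap\mathbf 1^\perp.
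\end{aligned}
$$

Choose a linear map $J$ on $\mathbb R^8=\mathbb R\mathbf 1\oplus(E\cap\mathbf 1^\perp)\oplus E^\perp$ that

- sends $\mathbf 1$ to $0$;
- maps $E\cap\mathbf 1^\perp$ onto $U\cap\mathbf 1^\perp$ with kernel $N^-$;
- maps $E^\perp$ bijectively onto $U^\perp\cap(N^+)^\perp$.

With $\pi$ uniform and $\varepsilon>0$ small, $Q=\mathbf 1\pi+\varepsilon J$ is positive and doubly stochastic. Its right kernel is $N^-$, its left kernel is $N^+$, and $QE\subset U$.

In each displayed pair, the entrywise ratios of the second vector to the first are distinct on the support of the first. Hence

$$\delta^+(S)=\max(|S\cap\{1,\dots,6\}|-4,0),\qquad\delta^-(S)=\max(|S|-6,0).$$

Both vanish for $|S|\leqslant4$. For $|S|=5,6,7,8$, their sum is at most $1,2,3,4$ respectively, while $r(S)$ is at least $4,4,5,6$. This gives H3. As $\delta^\pm(S)\leqslant2$, it also gives $\delta^\pm(S)\leqslant r(S)/2$.

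Let $\lambda=(1,-2,1,0,0,0,0,0)\in E^\perp$ and $\widetilde Q(x,x')=Q(x,x')+\varepsilon'\lambda(x)\lambda(x')$. For small $\varepsilon'>0$, this matrix is positive and doubly stochastic, and it agrees with $Q$ on $E$. Since $QE\subset U$ and $E\odot U=E$, every vector $D(f_1)Q\cdots QD(f_s)\mathbf 1$ lies in $E$. By induction on $s$, it is unchanged when $Q$ is replaced by $\widetilde Q$. The two models thus have the same observed law and the same distinct emission laws, while $\widetilde Q\neq Q$. □

## 5 Conclusion

Identifiability of an HMM with external signals requires neither invertible transitions nor linearly independent emissions. If the emission laws are distinct and span $d$ dimensions, the largest defect $K-q$ that always preserves identifiability is $\lfloor d/2\rfloor-1$. It rises to exactly $d-2$ for emission laws in general position when $K\geqslant6d^2$.

These thresholds are optimal in the worst case over the transitions, and an individual model may be identifiable without satisfying them. We do not claim that the bound $6d^2$ or the window length $2(K-d)+3$ is optimal, and we have not studied rates of estimation.

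## A Additional proofs

**Additional notations.** A finite family of nonzero vectors is *connected* if it cannot be partitioned into two nonempty subfamilies whose spans are in direct sum. Every finite family of nonzero vectors splits into connected *components* whose spans are in direct sum. If the family sums to zero, then so does each component, and each component has at least two members.

### A.1 Proof of Proposition 1.1

We start with the future. Let $L_v^j=(E_v\odot\mathcal F_v^j)^\perp$. We prove by induction on $j\leqslant K-d$ that

$$\dim L_v^j\leqslant K-d-j\qquad\text{for every site }v. \tag{7}$$

For $j=0$, this holds because $\dim E_v\geqslant d$.

Assume (7) for some $j<K-d$, and suppose that $L=L_v^{j+1}$ is nonzero. Let $S$ be the union of the supports of its elements. The space $L\odot E_v$ is contained in $\mathbb R^S$. It is orthogonal to $\mathcal F_v^{j+1}$, which contains $\mathbf 1$. Lemma A.2 gives $r_v(S)<|S|$ and

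$$\dim(L\odot E_v)\geqslant\dim L+(1-1/k_v)\,r_v(S).$$

Take $v'$ as in H4 for this set $S$. By (2), the map $g\mapsto gQ_{v,v'}$ sends $L\odot E_v$ into $L_{v'}^j$. Its kernel on $\mathbb R^S$ has dimension $\delta^+_{v,v'}(S)$, so

$$\dim(L\odot E_v)\leqslant\dim L_{v'}^j+\delta^+_{v,v'}(S).$$

The strict inequality in H4 yields $\dim L<\dim L_{v'}^j$. This proves (7), and $j=K-d$ gives the claim for the future.

For the past, we first check by induction that every $\mathcal P_v^j$ contains a vector with positive entries. For $j=0$, this is H2. Given $x$, the condition $\delta_v^-(\{x\})=0$ provides a site $u\to v$ such that column $x$ of $Q_{u,v}$ is nonzero. If $p\in\mathcal P_u^j$ is positive, then $pQ_{u,v}\in\mathcal P_v^{j+1}$ is nonnegative and its $x$-th entry is positive. Summing these vectors over $x$ completes the induction. This is the only use of H3 in the present proof.

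Now let $R_v^j=(E_v\odot\mathcal P_v^j)^\perp$. By H2, $\dim R_v^0\leqslant K-d$. Suppose that $R=R_v^{j+1}$ is nonzero, with support $S$. Then $R\odot E_v$ is orthogonal to a positive vector of $\mathcal P_v^{j+1}$, so Lemma A.2 applies. Take $u$ as in H4. By (2), the map $g\mapsto Q_{u,v}g$ sends $R\odot E_v$ into $R_u^j$. Therefore

$$\dim R+(1-1/k_v)\,r_v(S)\leqslant\dim(R\odot E_v)\leqslant\dim R_u^j+\delta^-_{u,v}(S).$$

Hence $\dim R<\dim R_u^j$, and the same induction gives $R_v^{K-d}=\{0\}$. □

### A.2 Proof of Proposition 2.1

Let $A$, $B$ and $C$ be the spans of the three families, and put $\ell=d(d-2)$. Consider an equality

$$\sum_{x\in\mathsf X}a_x\otimes c_x\otimes b_x=\sum_{y\in\widetilde{\mathsf X}}\widetilde a_y\otimes\widetilde c_y\otimes\widetilde b_y \tag{8}$$

in which $|\widetilde{\mathsf X}|\leqslant K$ is as small as possible. It suffices to show that the two sides of any such equality have the same terms. Indeed, the minimal length is then $K$, and every decomposition with at most $K$ terms is minimal.

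By minimality, all factors are nonzero and the tensors $\widetilde c_y\otimes\widetilde b_y$ are linearly independent. Contracting (8) with a dual family shows that $\widetilde a_y\in A$. Likewise $\widetilde b_y\in B$ and $\widetilde c_y\in C$.

**Step 1: lifting the equality to third powers.** Let $\Phi$ be the space of linear maps $\phi:A\to C$ such that $\phi(\widetilde a_y)\in\mathbb R\widetilde c_y$ for all $y$. Each $y$ imposes $d-1$ linear conditions, so

$$\dim\Phi\geqslant d(K-d+2)-K(d-1)=K-\ell.$$

For $\phi\in\Phi$, apply to (8) the linear map $a\otimes c\otimes b\mapsto(\phi(a)\wedge c)\otimes b$. The right side vanishes, so

$$\sum_x(\phi(a_x)\wedge c_x)\otimes b_x=0.$$

Choose a basis $c_{x_1},\dots,c_{x_d}$ of $C$, and write $\phi(a_x)\wedge c_x=\sum_{i<j}\omega_{ij}(x)\,c_{x_i}\wedge c_{x_j}$. Then $\sum_x\omega_{ij}(x)b_x=0$ for all $i<j$. Moreover $\omega_{ij}(x_s)=0$ for each of the $d-2$ indices $s\notin\{i,j\}$. This relation thus involves at most $K-d+2$ of the vectors $b_x$, so all its coefficients vanish. Hence $\phi(a_x)\in\mathbb Rc_x$ for all $x$.

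We can therefore define linear forms $\eta_x,\widetilde\eta_y$ on $\Phi$ by

$$\phi(a_x)=\eta_x(\phi)c_x,\qquad\phi(\widetilde a_y)=\widetilde\eta_y(\phi)\widetilde c_y.$$

If all $\eta_x(\phi)$ vanish, then $\phi=0$. The family $(\eta_x)$ therefore has rank $\dim\Phi\geqslant K-\ell$. Exchanging the roles of $A$ and $B$ gives a space $\Psi$ of maps $\psi:B\to C$ and forms $\gamma_x,\widetilde\gamma_y$ on $\Psi$ with the same properties. Applying $\phi\otimes\mathrm{Id}\otimes\psi$ to (8), for all $\phi\in\Phi$ and $\psi\in\Psi$, we obtain in $\Phi^*\otimes C^{\otimes3}\otimes\Psi^*$

$$\sum_x\eta_x\otimes c_x^{\otimes3}\otimes\gamma_x-\sum_y\widetilde\eta_y\otimes\widetilde c_y^{\otimes3}\otimes\widetilde\gamma_y=0. \tag{9}$$

**Step 2: finding $d-1$ common directions.** Let $Z$ be the set of $x$ such that $\eta_x=0$ or $\gamma_x=0$. The rank bounds of Step 1 give $|Z|\leqslant2\ell$. Discard the zero terms of (9), split the remaining signed terms into components, and keep the components that contain an index of $\mathsf X$.

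For the $i$-th of these components, let $S_i\subset\mathsf X$ and $\widetilde S_i\subset\widetilde{\mathsf X}$ be its sets of indices. Let $\rho_i$ be the rank of all its middle factors, and let $s_i$ be the sum of the ranks of $(\eta_x)_{x\in S_i}$ and $(\gamma_x)_{x\in S_i}$. The component sums to zero, so its rank is at most $|S_i|+|\widetilde S_i|-1$. By Lemma A.1(i), its rank is at least $s_i+\rho_i-2$. Thus

$$\rho_i-1\leqslant|S_i|+|\widetilde S_i|-s_i.$$

Each $x\in Z$ contributes at most one to the sum of the ranks of $(\eta_x)$ and $(\gamma_x)$. Hence $\sum_is_i\geqslant2(K-\ell)-|Z|$. Also $\sum_i|S_i|=K-|Z|$ and $\sum_i|\widetilde S_i|\leqslant K$. Summing over $i$ gives

$$\sum_i(\rho_i-1)\leqslant2\ell. \tag{10}$$

In particular, $\rho_i\leqslant2\ell+1$. Since any $2\ell+2$ of the $c_x^{\otimes3}$ are independent, it follows that $|S_i|\leqslant\rho_i$. If $\rho_i\geqslant2$, then $|S_i|\leqslant2(\rho_i-1)$, so by (10) these components contain at most $4\ell$ indices of $\mathsf X$ in total.

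At least $K-6\ell\geqslant d-1$ indices therefore lie in components with $\rho_i=1$. Such a component contains exactly one index $x\in\mathsf X$. As it sums to zero, it also contains an index $y\in\widetilde{\mathsf X}$, and $\widetilde c_y$ is proportional to $c_x$. After renaming indices and rescaling factors, we obtain a set $I\subset\mathsf X\cap\widetilde{\mathsf X}$ with $|I|=d-1$ such that $\widetilde c_x=c_x$ for $x\in I$.

**Step 3: matching the terms.** Let $\theta$ be a linear form on $C$ whose kernel is the span of $(c_x)_{x\in I}$. Since $(c_x)$ has Kruskal rank $d$, we have $\theta(c_x)\neq0$ for $x\notin I$. Contracting (8) with $\theta$ gives

$$\sum_{x\notin I}\theta(c_x)\,a_x\otimes b_x=\sum_{y\notin I}\theta(\widetilde c_y)\,\widetilde a_y\otimes\widetilde b_y.$$

The left side is a matrix of rank $K-d+1$, and the right side has at most $K-d+1$ terms. Therefore $(a_x)_{x\notin I}$ and $(\widetilde a_y)_{y\notin I}$ have the same span, and the same is true of the last factors.

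Fix $z\in I$. Any $K-d+2$ of the $a_x$ are independent, so there is a linear form $\xi$ on $A$ that vanishes on this common span and satisfies $\xi(a_z)=1$. Contracting (8) with $\xi$ gives

$$\sum_{x\in I}c_x\otimes\big(\xi(a_x)b_x-\xi(\widetilde a_x)\widetilde b_x\big)=0.$$

The vectors $(c_x)_{x\in I}$ are independent, so $b_z=\xi(\widetilde a_z)\widetilde b_z$. By the symmetric argument, $\widetilde a_z=\mu a_z$ for some scalar $\mu$. Then $\xi(\widetilde a_z)=\mu$, and $\widetilde a_z\otimes\widetilde b_z=a_z\otimes b_z$.

The terms indexed by $I$ thus cancel from (8). In the $K-d+1$ terms that remain on the left, the first factors are independent, the last factors are independent, and the middle factors are pairwise independent. By Lemma A.1(ii), they coincide with the terms that remain on the right. □

### A.3 Technical results

The first lemma restates Theorems 4 and 2 of [Lovitz and Petrov, 2023], in the numbering of the arXiv version.

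**Lemma A.1.** *Let $T_i=z_{i,1}\otimes\dots\otimes z_{i,p}$, $i\in I$, be a finite family of at least two nonzero product tensors, with $p\geqslant2$. For $S\subset I$, let $d_j(S)$ be the rank of $(z_{i,j})_{i\in S}$.*

(i) *If the family $(T_i)$ is connected, then its rank is at least $1+\sum_{j=1}^p(d_j(I)-1)$.*

(ii) *If $p=3$ and $d_1(S)+d_2(S)+d_3(S)\geqslant2|S|+2$ whenever $|S|\geqslant2$, then $\sum_iT_i$ is a unique decomposition.*

**Lemma A.2.** *Fix a site $v$. Let $L\subset\mathbb R^{\mathsf X}$ be a nonzero subspace, and let $S$ be the union of the supports of its elements. If $L\odot E_v$ is orthogonal to a vector $p$ with positive entries, then $r_v(S)<|S|$ and*

$$\dim(L\odot E_v)\geqslant\dim L+(1-1/k_v)\,r_v(S).$$

*Proof.* For $x\in S$, let $e_x\in L^*$ be evaluation at $x$. These forms are nonzero and span $L^*$. Put $T_x=p(x)\,e_x\otimes\nu_{v,x}$. A vector $g\in\mathbb R^S$ satisfies $\sum_xg(x)\,e_x\otimes\nu_{v,x}=0$ exactly when it is orthogonal to $L\odot E_v$. Hence the family $(T_x)_{x\in S}$ has rank $\dim(L\odot E_v)$, and it sums to zero.

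Let $S_1,\dots,S_c$ be the index sets of its components. Each satisfies $\sum_{x\in S_i}T_x=0$. Evaluating at an element of $L$ that is not identically zero on $S_i$ gives a nontrivial relation among $(\nu_{v,x})_{x\in S_i}$. Therefore $r_v(S)<|S|$. Moreover $|S_i|>k_v$, so $r_v(S_i)\geqslant k_v$. By Lemma A.1(i) with two factors,

$$
\begin{aligned}
\dim(L\odot E_v)&\geqslant\sum_{i=1}^c\big(\mathrm{rank}\,(e_x)_{x\in S_i}+r_v(S_i)-1\big)\\
&\geqslant\dim L+(1-1/k_v)\sum_{i=1}^cr_v(S_i).
\end{aligned}
$$

The last sum is at least $r_v(S)$. □
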